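# Client Drift Is Transient: Exact Federated Policy Gradient with Any Constant Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that train one tabular softmax policy in arbitrarily different finite-horizon environments. Known guarantees for federated policy gradient either contain a heterogeneity error or use step-sizes that shrink with the target accuracy. We show that neither is needed in the limit. Under a no-ties condition that holds for almost all instances, federated averaging of REINFORCE, with or without momentum, converges almost surely for **every** choice of constant step-sizes and **every** number of local updates.

With history-dependent policies, the limit is the globally optimal common policy. With Markov policies, it is globally optimal under shared dynamics, and a strict local maximum under arbitrary dynamics with coverage. We also determine the exact asymptotic rate. After $R$ rounds the last-iterate error is $R^{-1+o(1)}$, and the cumulative error is an explicit multiple of $\log R$ that contains no heterogeneity term. The same results hold for FedSVRPG-M and FedHAPG-M under a fixed step-size bound. Sampling noise is essential, since the averaged dynamics can remain stuck forever.

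## 1. Introduction

In federated reinforcement learning (FRL), each agent takes several policy gradient steps in its own environment before a server averages the results. When the environments differ, the local steps pull in different directions and bias the average. This bias is called *client drift*. The guarantees of Jin et al. (2022) and Labbi et al. (2026) for federated policy gradient both stop at an error determined by the heterogeneity.

Wang et al. (2024) removed this error with momentum and variance reduction, aiming at exact convergence with constant local step-sizes under arbitrary heterogeneity. Their step-sizes are constant within a run, but are tuned to its length $R$. The momentum coefficient is of order $R^{-2/3}$, and the local step-size is $O(R^{-1/3})$. Their guarantee is also one of stationarity, and every nearly deterministic softmax policy is nearly stationary. This leaves a basic question.

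> *If the step-sizes are fixed once and for all, can agents in arbitrarily different environments still learn an exactly optimal common policy?*

We show that they can, without any correction for drift.

- **Exact convergence for all step-sizes.** Plain and momentum federated REINFORCE converge almost surely for all step-sizes, all numbers of local updates and all levels of heterogeneity. We identify the set of possible limits exactly (Theorem 6.4).
- **Global optimality.** If the policy may depend on the history of the episode, the limit maximizes the average performance. No similarity or coverage condition is needed.
- **An exact rate.** The leading constant of the cumulative error depends only on the global step-size, the number of actions and the number of decision points that the limit visits (Theorem 6.5).
- **Fixed step-sizes for variance reduction.** Both theorems cover the two algorithms of Wang et al. (2024), with step-sizes independent of the accuracy and of the environments.

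These results are asymptotic and tabular, and a table indexed by histories is exponentially large in the horizon. We give no bound on the initial transient. Proposition 7.1 shows that no polynomial bound is possible for arbitrary step-sizes.

**Table 1.** Guarantees for policy gradient methods.

| Work | Step-sizes | Conclusion | Type | Federated |
|---|---|---|---|---|
| Jin et al. (2022) | small | up to a heterogeneity error | finite-time | yes |
| Wang et al. (2024) | shrink with accuracy | stationary point | finite-time | yes |
| Labbi et al. (2026) | small | up to a heterogeneity error | finite-time | yes |
| Mei et al. (2024); Robertson et al. (2025) | any constant | exact optimum | asymptotic | no |
| This paper | any constant | exact optimum and exact rate | asymptotic | yes |

## 2. Related Work

**Federated RL.** Labbi et al. (2026) analyze stationary softmax policies with local training. They reach accuracy $\epsilon$ in $O(1/\epsilon)$ rounds, provided $\epsilon$ exceeds a heterogeneity floor. Their benchmark is the average of the agents' individual optimal values. They also show that the best common policy may need to be stochastic or non-stationary, which motivates our use of time-indexed and history-dependent policies. Finding the best common Markov policy is NP-hard in general (Steimle et al., 2021; Brown, 2022).

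**Federated optimization.** With a fixed local step-size, FedAvg (McMahan et al., 2017) generally has biased fixed points (Charles and Konečný, 2021). Remedies include control variates (Karimireddy et al., 2020) and momentum (Cheng et al., 2024). Crawshaw et al. (2025) prove that local gradient descent converges with any step-size for separable logistic regression. There, a single direction drives every client's loss to zero. Our agents may disagree about the best action at every decision point.

**Policy gradient with large steps.** Mei et al. (2024) proved that the softmax gradient bandit converges for any constant step-size when there are no ties. Robertson et al. (2025) removed that assumption and treated finite-horizon MDPs. Jia and Ouyang (2026) study a diffusion version. Baudry et al. (2025) show that large steps can make the *expected* regret polynomial. These works concern one agent with unbiased gradients. For $N=K=1$ without momentum, our convergence theorem is a special case of theirs.

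**Borrowed ideas.** Lemma B.4 adapts the infinite-exploration principle of Mei et al. and Robertson et al. The auxiliary iterate in Appendix A is standard for heavy-ball methods (Ghadimi et al., 2015). Deducing convergence from a uniformly positive chance of following an improvement path is familiar from weakly acyclic games (Young, 1993).

## 3. Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $A=|\mathcal A|\ge2$. An episode has stages $h=0,\dots,H-1$, and the discount factor is $\gamma\in(0,1]$.

A policy acts on a **decision point** $x_h$. For Markov policies, $x_h=(h,s_h)$. For history-dependent policies, $x_h=(s_0,a_0,\dots,s_h)$. In both cases
$$\pi_\theta(b\mid x)=\frac{e^{\theta(x,b)}}{\sum_a e^{\theta(x,a)}}.$$

Let $\mathsf r_h\in[0,1]$ be the reward at stage $h$, and let $G_h=\sum_{t\ge h}\gamma^t\mathsf r_t$. For $x$ at stage $h$, the REINFORCE estimator (Williams, 1992) from a trajectory $\tau$ is
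$$g(\tau\mid\theta)(x,b)=\mathbf 1\{x_h=x\}\,G_h\,\big(\mathbf 1\{a_h=b\}-\pi_\theta(b\mid x)\big).\tag{1}$$
The importance weight is $w(\tau\mid\theta',\theta)=\prod_h\pi_{\theta'}(a_h\mid x_h)/\pi_\theta(a_h\mid x_h)$.

## 4. Problem Formulation

Agent $i$ has its own initial distribution $\rho^{(i)}$, kernel $\mathcal P^{(i)}$ and mean rewards $\mathcal R^{(i)}(s,a)>0$. Given the state and action, each reward is drawn independently from a fixed distribution on $[0,1]$. The objective is
$$J(\pi)=\frac1N\sum_{i=1}^N J_i(\pi),\qquad J_i(\pi)=\mathbb E_i^\pi[G_0].$$

Let $\mathcal X$ be the set of decision points reachable in at least one environment. Let $d_i^\pi(x)$ be the probability that agent $i$ visits $x$, and put $p_i^\pi(x,b)=d_i^\pi(x)\pi(b\mid x)$. Their averages over $i$ are $d^\pi$ and $p^\pi$.

Let $Q_i^\pi(x,b)$ be the expected value of $G_h$ when agent $i$ takes $b$ at $x$ and then follows $\pi$. The advantage is
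$$\mathsf{Adv}_i^\pi(x,b)=Q_i^\pi(x,b)-\sum_a\pi(a\mid x)Q_i^\pi(x,a),$$
and we set it to zero if $x$ is unreachable in environment $i$. Writing $\theta$ for $\pi_\theta$, the policy gradient and performance difference identities (Kakade and Langford, 2002) read
$$\nabla J_i(\theta)(x,b)=p_i^\theta(x,b)\,\mathsf{Adv}_i^\theta(x,b),\qquad J_i(\pi)-J_i(\mu)=\sum_{x,b}p_i^\pi(x,b)\,\mathsf{Adv}_i^\mu(x,b).\tag{2}$$

## 5. Algorithms

The three algorithms share one template. Its parameters are a local step-size $\eta>0$, a global step-size $\lambda>0$, a number of local updates $K\ge1$ and a momentum coefficient $\beta\in(0,1]$.

**Algorithm 1.** Start from any $\theta_{-1}=\theta_0$ and any $u_0$ with $\|u_0\|_\infty\le H$. In round $r=0,1,\dots$:

1. Agent $i$ sets $\theta^{(i)}_{r,0}=\theta_r$. For $k=0,\dots,K-1$, it forms an estimate $\hat g^{(i)}_{r,k}$ from one fresh trajectory and sets
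$$\theta^{(i)}_{r,k+1}=\theta^{(i)}_{r,k}+\eta\big[(1-\beta)u_r+\beta\hat g^{(i)}_{r,k}\big].$$
2. The server sets
$$u_{r+1}=\frac1{\eta NK}\sum_i\big(\theta^{(i)}_{r,K}-\theta_r\big),\qquad\theta_{r+1}=\theta_r+\lambda u_{r+1}.$$

To define the estimates, write $\theta=\theta^{(i)}_{r,k}$.

**FedPG-M.** Sample $\tau$ from $\pi_\theta$ and take $\hat g=g(\tau\mid\theta)$. Put $\omega=0$. The choice $\beta=1$, $\lambda=\eta K$ is plain FedAvg applied to REINFORCE.

**FedSVRPG-M** (Wang et al., 2024). Put $\omega=(1-\beta)/\beta$. Sample $\tau$ from $\pi_\theta$ and take
$$\hat g=g(\tau\mid\theta)+\omega\big[g(\tau\mid\theta)-w(\tau\mid\theta_{r-1},\theta)\,g(\tau\mid\theta_{r-1})\big].$$

**FedHAPG-M** (Wang et al., 2024). Put $\omega=(1-\beta)/\beta$ and $v=\theta-\theta_{r-1}$. Draw $\tilde\theta$ uniformly from the segment between $\theta_{r-1}$ and $\theta$. Sample $\tau$ from $\pi_{\tilde\theta}$ and take
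$$\hat g=w(\tau\mid\theta,\tilde\theta)\,g(\tau\mid\theta)+\omega\Lambda,\qquad\Lambda=\Big(\sum_h\partial_v\log\pi_{\tilde\theta}(a_h\mid x_h)\Big)g(\tau\mid\tilde\theta)+\partial_vg(\tau\mid\tilde\theta).$$
Here $\partial_v$ is the derivative with respect to the parameter in direction $v$.

## 6. Convergence Analysis

**Assumption 6.1.** One of the following holds.

- **(H)** Policies are history-dependent. The environments are arbitrary.
- **(S)** Policies are Markov. The agents share the kernel and initial distribution, and their rewards are arbitrary.
- **(C)** Policies are Markov. The environments are arbitrary, subject to $d^\mu(x)>0$ for every deterministic policy $\mu$ and every $x\in\mathcal X$.

Condition (C) asks only that the agents cover the decision points collectively.

Let $q_i^\pi(x)=d_i^\pi(x)/\sum_jd_j^\pi(x)$ be agent $i$'s share of the visits to $x$. Under (H), the policy factors cancel from this ratio. Under (S), it equals $1/N$. In these two cases we use this constant value for all policies. Under (C), $d^\pi(x)$ is affine in each $\pi(\cdot\mid x')$. It is therefore at least some $d_{\min}>0$ for all $\pi$, and $q^\pi$ is Lipschitz in $\pi$.

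For a deterministic policy $\mu:\mathcal X\to\mathcal A$, define
$$\Delta^\mu(x,b)=\sum_iq_i^\mu(x)\,\mathsf{Adv}_i^\mu(x,b).$$

**Assumption 6.2 (no ties).** $\Delta^\mu(x,b)\ne0$ for all deterministic $\mu$, all $x$ and all $b\ne\mu(x)$.

For any fixed kernels and initial distributions, this holds for Lebesgue-almost every choice of $\gamma$ and mean rewards. Indeed, $\Delta^\mu(x,b)$ is a polynomial in these variables. If $x$ has stage $h$ and state $s$, the coefficient of $\gamma^h$ is $\sum_iq_i^\mu(x)[\mathcal R^{(i)}(s,b)-\mathcal R^{(i)}(s,\mu(x))]$, which is not identically zero.

**Assumption 6.3.** For FedSVRPG-M and FedHAPG-M, $\lambda+\eta K\le\beta/(32H^2)$. **For FedPG-M there is no restriction.**

Call $\mu$ **stable** if $\Delta^\mu(x,b)<0$ for all $x$ and all $b\ne\mu(x)$.

**Theorem 6.4 (exact convergence).** *Under Assumptions 6.1–6.3, $\pi_{\theta_r}$ converges almost surely to a stable deterministic policy. Every stable policy is the limit with positive probability. Moreover:*

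- *Under (H) or (S), the stable policy is unique and maximizes $J$ over all randomized history-dependent policies.*
- *Under (C), every stable policy is a strict local maximizer of $J$ over Markov policies.*

**Theorem 6.5 (exact rate).** *Under the same assumptions, let $\mu$ be the limit and let $\mathcal X_\mu=\{x:d^\mu(x)>0\}$. Almost surely,*
$$J(\mu)-J(\theta_R)=R^{-1+o(1)},\qquad\|\nabla J(\theta_R)\|_2^2=R^{-2+o(1)},$$
*and*
$$\lim_{R\to\infty}\frac1{\log R}\sum_{r<R}\big(J(\mu)-J(\theta_r)\big)=\frac{A-1}{A}\cdot\frac{|\mathcal X_\mu|}{\lambda}.\tag{3}$$

**Proof idea.** Near a deterministic policy, all agents' local models move slowly, even if the agents disagree. Client drift is then of second order in the probability of trying another action, while the true gradient is of first order. Elsewhere the drift can point in the wrong direction, and we do not try to control it. Instead, a bounded number of favorable samples carries the policy close to a deterministic one. From there, with probability bounded below, it either converges or advances along a policy-improvement path. Rarely visited decision points may take arbitrarily long to receive their favorable samples. A change of measure handles this delay.

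**Comparison with prior work in FRL.** Wang et al. (2024) bound the expected average squared gradient by $O(R^{-2/3})$, with step-sizes tuned to $R$. Theorem 6.5 gives $R^{-2+o(1)}$ for the last iterate with fixed step-sizes, and Theorem 6.4 identifies the limit. Their bound is finite-time and covers general smooth policies, so it does not follow from ours. Equation (3) also shows that momentum and variance reduction leave the leading asymptotic error unchanged in our setting.

**Comparison with prior work in RL.** The single-agent proofs use unbiased gradients in one MDP. Here the gradient is biased by an amount that can reverse its sign. Under (C), the objective may also have several local maxima.

Substituting in (3) gives the following speedup.

**Corollary 6.6.** *Run FedPG-M with $\lambda=\alpha NK$, so that each trajectory has the weight it would have in single-agent REINFORCE with step-size $\alpha$. Under Assumptions 6.1 and 6.2, for all fixed $\alpha,\eta,\beta,N,K$, almost surely*
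$$\frac1R\sum_{r<R}\big(J(\mu)-J(\theta_r)\big)\sim\frac{(A-1)|\mathcal X_\mu|}{A}\cdot\frac{\log R}{\alpha NKR}.$$

Thus, at a fixed weight per trajectory, the asymptotic speedup is linear in both $N$ and $K$.

## 7. The Role of Sampling Noise

The next result shows that Theorem 6.4 cannot be proved by following the mean update. It also shows that the transient can be exponentially long.

**Proposition 7.1.** *There are two one-state environments with $H=1$ and $A=2$, and constants $c,\lambda>0$, with the following property. Assign $N/2$ agents to each, and run FedPG-M from $\theta_0=0$ with $\beta=1$, $K=2$ and $\eta=10$. Then Theorem 6.4 applies, but with probability at least $1-Re^{-cN}$ the optimality gap exceeds $0.002$ in every round $r\le R$. If each server update is replaced by its conditional mean, the gap exceeds $0.002$ forever.*

*Proof.* Use deterministic rewards $(\mathcal R_1,\mathcal R_2)=(1,0.9)$ in one environment and $(0.01,0.09)$ in the other. On average, action 1 is better by $0.01$.

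Put $\phi=\theta(1)-\theta(2)$ and $s(\phi)=e^\phi/(1+e^\phi)^2$. Then $\phi_{r+1}=\phi_r+\lambda\xi_r$, where $\xi_r$ is an average of $N$ conditionally independent variables in $[-2,2]$. Its conditional mean is a continuous function $\psi(\phi_r)$ that does not depend on $N$ or $\lambda$.

From $\phi=0$, the first local step leads to $10\mathcal R_1$ or $-10\mathcal R_2$, with equal probability. An agent's mean contribution is therefore
$$(\mathcal R_1-\mathcal R_2)\Big[\tfrac14+\tfrac12s(10\mathcal R_1)+\tfrac12s(10\mathcal R_2)\Big].$$
Since $s(9)<0.01$ and $s(0.9)>0.2$, this is at most $0.026$ in the first environment and at most $-0.036$ in the second. Hence $\psi\le-c'<0$ on some interval $[0,a]$ with $0<a\le1$.

Take $\lambda=a/2$. A step from $\phi\le0$ cannot end above $a$. By Hoeffding's inequality, a step from $[0,a]$ is negative except with probability $e^{-Nc'^2/8}$. The mean step from $[0,a]$ is always negative. While $\phi\le a$, the gap is at least $0.01/(1+e)>0.002$. ∎

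## 8. Conclusion

For softmax policy gradient without ties, client drift can delay convergence but leaves no error floor, whatever the constant step-sizes. It does not even affect the leading term of the asymptotic error. We leave open instances with ties, Markov policies with different dynamics and no coverage, and bounds on the transient for moderate step-sizes.

## A. Notation

The norm $\|\cdot\|$ is the maximum norm. The $\sigma$-field $\mathcal F_r$ contains everything before round $r$, and $\mathbb E_r,\mathbb P_r$ condition on it. We write $\pi_r,d_r,p_r$ for $\pi_{\theta_r},d^{\theta_r},p^{\theta_r}$.

The triple $(\theta_r,\theta_{r-1},u_r)$ is a time-homogeneous Markov chain. Call it **admissible** if
$$\|u_r\|\le2H\quad\text{and}\quad\|\theta_r-\theta_{r-1}\|\le\lambda\|u_r\|.$$
All results are proved for an arbitrary admissible starting state. The letter $C$ denotes a constant that may change from line to line. It depends only on the environments and on $N,K,\eta,\lambda,\beta$, and never on the starting state.

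Put $\bar g_r=\frac1{NK}\sum_{i,k}\hat g^{(i)}_{r,k}$ and $z_r=\theta_r+\lambda\frac{1-\beta}{\beta}u_r$. Algorithm 1 gives
$$u_{r+1}=(1-\beta)u_r+\beta\bar g_r,\qquad z_{r+1}=z_r+\lambda\bar g_r.\tag{4}$$

Given a deterministic reference policy $\mu$, define
$$\ell_r(x,b)=z_r(x,b)-z_r(x,\mu(x)),\qquad\ell_r(x)=\max_{b\ne\mu(x)}\ell_r(x,b),\qquad\nu_r=\sum_x\sum_{b\ne\mu(x)}p_r(x,b).$$
An action $b\ne\mu(x)$ is **good** at $x$ if $\Delta^\mu(x,b)>0$, and **bad** otherwise. An **improving switch** of $\mu$ replaces one action by a good one.

## B. Useful Lemmas and Inequalities

We use two facts repeatedly.

**(F1)** Suppose $\|\theta-\theta'\|\le t$. The probabilities that $\pi_\theta$ and $\pi_{\theta'}$ assign to any set of actions differ by a factor in $[e^{-2t},e^{2t}]$. So do corresponding coordinates of $g(\tau\mid\theta)$ and $g(\tau\mid\theta')$. Probabilities of trajectory events differ by a factor in $[e^{-2Ht},e^{2Ht}]$.

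**(F2)** Let $X_r$ be adapted and uniformly bounded, and put $V_r=\sum_{j<r}\mathbb E_j|X_{j+1}|$. Almost surely,
$$\sum_{j<r}(X_{j+1}-\mathbb E_jX_{j+1})=o(V_r)+O(1).$$
Applied to $|X_r|$, this shows that $\sum_r|X_r|<\infty$ almost surely on $\{V_\infty<\infty\}$. This is the martingale strong law (Williams, 1991, Chapter 12).

**Lemma B.1 (structure of a round).** *Admissibility is preserved. The vector $z_r$ and all parameters used in round $r$ are within $C$ of $\theta_r$. Each estimate $\hat g=\hat g^{(i)}_{r,k}$ has the following properties.*

1. *$\sum_b\hat g(x,b)=0$, and each $\hat g(x,b)$ equals $g(\tau\mid\theta_r)(x,b)$ times a factor in $[1/C,C]$.*
2. *Its mean, given the earlier steps, is $(1+\omega)\nabla J_i(\theta^{(i)}_{r,k})-\omega\nabla J_i(\theta_{r-1})$.*
3. *$\|\hat g\|\le2H$ and $\mathbb E_r|\hat g(x,b)|\le Cp_r(x,b)$. For every $\mu$, $\mathbb E_r\|\hat g\|\le C\nu_r$.*

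*In particular, $\sum_bz_r(x,b)$ does not depend on $r$, and $\|z_{r+1}-z_r\|\le c_0:=2H\lambda$.*

*Proof.* We use induction over rounds and local steps. Suppose the state is admissible and all earlier estimates have norm at most $2H$. Then the current local parameter is within $t=2H(\lambda+\eta K)$ of $\theta_{r-1}$.

We claim that each coordinate of $\hat g$ equals that of $g$ at the sampling parameter, times a factor in $[\frac12,\frac32]$. This is trivial for FedPG-M. For the other two algorithms, Assumption 6.3 gives $\sigma:=(2H+2)t\le\beta/4$, so $e^\sigma-1\le2\sigma$.

For FedSVRPG-M, (F1) shows that the factor differs from $1$ by at most $\omega(e^\sigma-1)\le\frac12$.

For FedHAPG-M, we have $|\partial_v\log\pi|\le2t$ and $|\partial_v\pi|\le2t\min(\pi,1-\pi)$ for every action probability $\pi$. Hence $|\Lambda(x,b)|\le\sigma|g(\tau\mid\tilde\theta)(x,b)|$. The factor therefore differs from $1$ by at most $2\sigma+\omega\sigma\le2\sigma/\beta\le\frac12$.

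Since $\|g\|\le H$, the claim gives $\|\hat g\|\le2H$. Together with (4), this closes the induction and gives the distance bounds.

The factor in part 1 now follows from (F1). The rows of $g$ and $\partial_vg$ sum to zero, so those of $\hat g$ do too.

Part 2 follows from the unbiasedness of (1) and importance sampling. For FedHAPG-M we also use $\mathbb E[\Lambda\mid\tilde\theta]=\nabla^2J_i(\tilde\theta)v$, integrated over the segment.

For part 3, part 1 gives
$$|\hat g(x,b)|\le C\,\mathbf 1\{x_h=x\}\big(\mathbf 1\{a_h=b\}+\pi_r(b\mid x)\big).$$
By (F1), its conditional mean is at most $Cp_r(x,b)$. Finally, zero row sums give $\|\hat g\|\le\sum_x\sum_{b\ne\mu(x)}|\hat g(x,b)|$. ∎

**Lemma B.2 (policy improvement).** *There is no cycle of improving switches. Stable policies have the optimality properties stated in Theorem 6.4.*

*Proof.* Under (C), equation (2) shows that switching to $b$ at $x$ changes $J$ by $d^\mu(x)\Delta^\mu(x,b)$. This excludes cycles. It also gives
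$$J(\pi)-J(\mu)=\sum_x\sum_{b\ne\mu(x)}d^\mu(x)\,\pi(b\mid x)\,\Delta^\mu(x,b)+O(\|\pi-\mu\|^2),$$
so a stable policy is a strict local maximizer.

Under (H) or (S), define an MDP on $\mathcal X$ with initial law $\frac1N\sum_i\rho^{(i)}$, mean rewards $\sum_iq_i(x)\mathcal R^{(i)}(s,b)$ and kernel
$$\bar P(x'\mid x,b)=\sum_iq_i(x)\mathcal P^{(i)}(x'\mid x,b).$$
Bayes' rule gives $q_i(x)\mathcal P^{(i)}(x'\mid x,b)=\bar P(x'\mid x,b)\,q_i(x')$. By backward induction, the action-value function of this MDP is $\sum_iq_i(x)Q_i^\pi(x,b)$. Its objective is therefore $J$, and the advantage function of $\mu$ is $\Delta^\mu$.

The claims now follow from dynamic programming (Puterman, 1994). An improving switch raises the value at one point and lowers it nowhere. A stable policy solves the Bellman optimality equations with unique maximizers. It is thus unique and optimal among all history-dependent policies. ∎

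The next lemma shows that client drift is of lower order wherever the policy is nearly deterministic. The remaining points contribute an error proportional to their probability of being visited.

**Lemma B.3 (mean update).** *There are $\mathcal F_r$-measurable weights $m_r(x,b)$ satisfying*
$$p_r/C\le m_r\le Cp_r,\qquad|m_r-p_r|\le C\|u_r\|\,p_r,$$
*with the following property. Fix $\mu$, and let $\delta\ge0$ and $U\subseteq\mathcal X$ be $\mathcal F_r$-measurable. Suppose $1-\pi_r(\mu(x)\mid x)\le\delta$ for all $x\notin U$, and put $\iota=\sum_{x\in U}d_r(x)$. Then, for all $x$ and $b\ne\mu(x)$,*
$$\big|\mathbb E_r\bar g_r(x,b)-m_r(x,b)\Delta^\mu(x,b)\big|\le C\big(\delta\,p_r(x,b)+\iota\big).$$

*Proof.* Fix $(x,b)$, omit it from the notation, and put $\mathrm{err}=\delta p_r+\iota$.

*Replacing the advantage.* Let $\theta$ be within $C$ of $\theta_r$. Couple runs of $\pi_\theta$ and $\mu$ in environment $i$, starting either from $x$ or from $(x,b)$. Their returns agree unless $\pi_\theta$ departs from $\mu$. A departure outside $U$ has probability at most $C\delta$. A departure inside $U$ requires a visit to $U$. For either starting condition, the probability of such a visit, multiplied by $p_i^\theta$, is at most $\sum_{x'\in U}d_i^\theta(x')\le C\iota$. By (2),
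$$\nabla J_i(\theta)=p_i^\theta\,\mathsf{Adv}_i^\mu+O(\mathrm{err}).\tag{5}$$

*Replacing the local parameter.* Let $\vartheta_k=\theta_r+k\eta(1-\beta)u_r$, which is the same for all agents. Then $\theta^{(i)}_{r,k}-\vartheta_k=\eta\beta\sum_{j<k}\hat g^{(i)}_{r,j}$. Since $\nu_r\le H\delta+\iota$, Lemma B.1 and (F1) give
$$\mathbb E_r\big|p_i^{\theta^{(i)}_{r,k}}-p_i^{\vartheta_k}\big|\le Cp_r\,\mathbb E_r\|\theta^{(i)}_{r,k}-\vartheta_k\|\le Cp_r\nu_r=O(\mathrm{err}).\tag{6}$$

*Averaging over agents.* For $\vartheta\in\{\vartheta_0,\dots,\vartheta_{K-1},\theta_{r-1}\}$,
$$\frac1N\sum_ip_i^\vartheta\,\mathsf{Adv}_i^\mu=p^\vartheta\sum_iq_i^\vartheta\,\mathsf{Adv}_i^\mu=p^\vartheta\Delta^\mu+O(\mathrm{err}).\tag{7}$$
The last step is exact under (H) and (S). Under (C), it follows from the Lipschitz property of $q$ when $U$ is empty, and from $\iota\ge d_{\min}$ otherwise.

Combining (5)–(7) with part 2 of Lemma B.1 proves the estimate, with
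$$m_r=\frac1K\sum_{k<K}p^{\vartheta_k}\Big[1+\omega\Big(1-\frac{p^{\theta_{r-1}}}{p^{\vartheta_k}}\Big)\Big].$$
The bracket lies in $[\frac12,\frac32]$, as in the proof of Lemma B.1. Every parameter in this formula is within $C\|u_r\|$ of $\theta_r$. Both bounds on $m_r$ now follow from (F1). ∎

**Lemma B.4 (exploration).** *Almost surely, $\sum_rp_r(x,b)=\infty$ for all $x\in\mathcal X$ and $b\in\mathcal A$.*

*Proof.* Fix $(x,b)$, and consider the event on which $\sum_rd_r(x)=\infty$ but $\sum_rp_r(x,b)<\infty$. On this event, $z_r(x,b)$ converges almost surely by Lemma B.1 and (F2).

Let $\Phi_r=\sum_a\max\{0,-z_r(x,a)\}$. Only coordinates with $z_r(x,a)\le c_0$ can change $\Phi_r$ in round $r$. Therefore
$$\mathbb E_r|\Phi_{r+1}-\Phi_r|\le C\sum_{a:\,z_r(x,a)\le c_0}p_r(x,a)\le Ce^{-z_r(x,b)}p_r(x,b).$$
The right side is summable, so $\Phi_r$ is bounded by (F2). The row sum of $z_r$ is constant, so the whole row $z_r(x,\cdot)$ is bounded. Hence $\inf_r\pi_r(b\mid x)>0$, which contradicts the definition of the event. The event is therefore null.

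It remains to show that $\sum_rd_r(x)=\infty$. This is immediate at stage $0$ and under (C). Under (H) or (S), every later point $x'$ has a predecessor $(x,b)$ with $\bar P(x'\mid x,b)>0$, and $d_r(x')\ge\bar P(x'\mid x,b)\,p_r(x,b)$. Induction on the stage finishes the proof. ∎

**Lemma B.5 (a maximal inequality).** *On any filtered probability space, let $Y_r$ be adapted with $|Y_{r+1}-Y_r|\le C_1$. Let $\chi_r,\iota_r\ge0$ be adapted, and let $S\le S'$ be stopping times. Suppose that, on $\{S\le r<S'\}$,*
$$\mathbb E_r[Y_{r+1}-Y_r]\le-c_1\chi_r+C_1\iota_r,\qquad\mathbb E_r|Y_{r+1}-Y_r|\le C_1(\chi_r+\iota_r),$$
*where $c_1>0$. Define*
$$\Xi=\sup_{S\le r\le S',\ r<\infty}\Big[Y_r-Y_S+\sum_{j=S}^{r-1}\big(\tfrac{c_1}2\chi_j-2C_1\iota_j\big)\Big],$$
*with $\Xi=0$ if $S=\infty$. Then $\mathbb P(\Xi>t)\le e^{-\kappa t}$ for all $t\ge0$, where $\kappa=\min\{1/C_1,\,c_1/(2C_1^2)\}$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, on $\{S\le r<S'\}$ we have
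$$\mathbb E_re^{\kappa(Y_{r+1}-Y_r)}\le1+\kappa(-c_1\chi_r+C_1\iota_r)+\kappa^2C_1^2(\chi_r+\iota_r)\le e^{\kappa(-c_1\chi_r/2+2C_1\iota_r)}.$$
Take the exponential of $\kappa$ times the bracket defining $\Xi$, set it to $1$ before $S$, and stop it at $S'$. This is a nonnegative supermartingale, and Ville's maximal inequality applies. ∎

## C. Exact Convergence

Say that $\mu$ is **$M$-visible** at round $r$ if $\ell_r(x)\le M$ for all $x$, where $\ell_r$ is defined relative to $\mu$.

**Lemma C.1 (one improvement step).** *For every deterministic $\mu$ and every $M\ge0$, there are $c>0$ and $M'<\infty$ such that the following holds from every admissible starting state at which $\mu$ is $M$-visible.*

- *If $\mu$ is stable, then $\pi_r\to\mu$ with probability at least $c$.*
- *Otherwise, with probability at least $c$, some improving switch of $\mu$ is $M'$-visible at some finite round.*

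*Proof.* Let $n=|\mathcal X|$. We use positive thresholds $D_1,\dots,D_n$, which are chosen in Step 4. Constants denoted by $C$ depend neither on these thresholds nor on $M$.

**Step 1: marking the decision points.** Put $t_0=0$. Let $t_j$ be the first round $r\ge t_{j-1}$ at which a point outside $\{x^{(1)},\dots,x^{(j-1)}\}$ has $\ell_r(x)\le-D_j$. Call this point $x^{(j)}$, breaking ties in a fixed order, and say that it is marked at $t_j$. Define
$$U_r=\mathcal X\setminus\{x^{(j)}:t_j\le r\},\qquad\iota_r=\sum_{x\in U_r}d_r(x).$$
Let $I_r$ be the event that some trajectory of round $r$ visits $U_r$. By (F1),
$$\iota_r/C\le\mathbb P_r(I_r)\le C\iota_r.\tag{8}$$

Let $\underline{\mathsf r}$ be half the smallest mean reward. Each reward is at least $\underline{\mathsf r}$ with conditional probability at least $\underline{\mathsf r}$. Order the trajectories of a round by agent and then by local step. Let $I_r^*\subseteq I_r$ be the event that, in addition:

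- every visit to $U_r$ in round $r$ takes the action of $\mu$; and
- the first trajectory that visits $U_r$ has final reward at least $\underline{\mathsf r}$.

Call a round **clean** if $I_r^c\cup I_r^*$ occurs. By (1), (4) and Lemma B.1, a clean round does not increase $\ell_r(x)$ for any $x\in U_r$.

Suppose all rounds before $r$ are clean. Then $\ell_r(x)\le M$ on $U_r$. Every sampling policy in round $r$ therefore takes the action of $\mu$ at such a point with probability at least $e^{-M}/C$. Reveal the round step by step until its first arrival in $U_r$. From then on, $I_r^*$ prescribes at most $NKH$ actions and constrains one reward. Thus
$$\mathbb P_r(I_r^*)\ge c_M\,\mathbb P_r(I_r),\qquad c_M=\underline{\mathsf r}\,(e^{-M}/C)^{NKH}.\tag{9}$$

Now let $t_{j-1}\le r<t_j$. Every $x\in U_r$ has $\ell_r(x)>-D_j$, so $1-\pi_r(\mu(x)\mid x)\ge e^{-D_j}/C$. On $I_r^*$, consider the first point of $U_r$ that is visited. Its return is at least $\gamma^{H-1}\underline{\mathsf r}$, so $\ell_r$ at that point falls by at least $e^{-D_j}/C$. As long as all rounds are clean, the number of rounds in $[t_{j-1},t_j)$ on which $I_r$ occurs is consequently at most
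$$n_j=n\big\lceil C(M+D_j)e^{D_j}\big\rceil.\tag{10}$$

**Step 2: a change of measure.** Put $Z_0=1$ and
$$Z_{r+1}=Z_r\Big(\mathbf 1_{I_r^c}+\mathbf 1_{I_r^*}\frac{\mathbb P_r(I_r)}{\mathbb P_r(I_r^*)}\Big),$$
where the factor is $1$ if $U_r$ is empty. The process $Z_r$ is a martingale, and it vanishes after any round that is not clean. By (9) and (10), it is bounded by $\bar Z=c_M^{-(n_1+\dots+n_n)}$. Hence $d\mathbb Q=Z_\infty\,d\mathbb P$ defines a probability measure, and
$$\mathbb P(E)\ge\mathbb Q(E)/\bar Z\quad\text{for every event }E.\tag{11}$$

Under $\mathbb Q$, all rounds are clean. The conditional laws of round $r$ under $\mathbb P$ and $\mathbb Q$ agree on $I_r^c$ and give $I_r$ the same probability. By (8) and (10),
$$\mathbb E^{\mathbb Q}\sum_{r\ge t_j}\iota_r\le C(n_{j+1}+\dots+n_n)\qquad(0\le j\le n).\tag{12}$$

In particular, $\sum_r\iota_r<\infty$ almost surely under $\mathbb Q$. Lemma B.4 also holds under $\mathbb Q$, by absolute continuity. Hence every point is eventually marked.

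Let $B_j$ be $4n$ times the right side of (12). By Markov's inequality, the event
$$E_1=\Big\{\sum_{r\ge t_j}\iota_r\le B_j\ \text{ for }j=1,\dots,n\Big\}$$
has $\mathbb Q(E_1)\ge3/4$. Among the thresholds, $B_j$ depends only on $D_{j+1},\dots,D_n$. Also $B_1\ge\dots\ge B_n=0$.

**Step 3: three processes with negative drift.** By Assumption 6.2, we can fix $\delta>0$ so small that the error $C\delta p_r$ in Lemma B.3 is at most $\frac12m_r|\Delta^\mu|$. Choose $D_0\ge0$ so that $\ell_r(x)\le-D_0$ implies $1-\pi_r(\mu(x)\mid x)\le\delta$. Define
$$T=\inf\{r:\ \ell_r(x)>-D_0\text{ for some }x\notin U_r\}.$$

For $r<T$, Lemma B.3 applies with $U=U_r$. Passing from $\mathbb P$ to $\mathbb Q$ changes the conditional mean of a bounded increment by at most $C\iota_r$. Hence there is a constant $c_2>0$ such that, for $r<T$,
$$\begin{aligned}\mathbb E^{\mathbb Q}_r\,\bar g_r(x,b)&\le-c_2\,p_r(x,b)+C\iota_r&&\text{if }b\text{ is bad},\\ \mathbb E^{\mathbb Q}_r\,\bar g_r(x,b)&\ge c_2\,p_r(x,b)-C\iota_r&&\text{if }b\text{ is good},\\ \mathbb E^{\mathbb Q}_r|\bar g_r(x,b)|&\le C\big(p_r(x,b)+\iota_r\big)&&\text{in both cases}.\end{aligned}\tag{13}$$

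Let $z_r^+(x)$ and $z_r^-(x)$ be the maxima of $z_r(x,\cdot)$ over the good and the bad actions, respectively. An empty maximum is $-\infty$, and the two sets are not both empty. We claim that, for a large constant $L$, the following processes satisfy the hypotheses of Lemma B.5 under $\mathbb Q$ at rounds $r<T$.

- **(i)** $Y_r=z_r(x,b)-z_r(x,a)$, for $b$ bad and $a$ good.
- **(ii)** $Y_r=\ell_r(x,b)$, for $b$ bad, whenever $z_r^+(x)<z_r^-(x)-L$.
- **(iii)** $Y_r=-\ell_r(x,a)$, for $a$ good, whenever $z_r^-(x)<z_r^+(x)-L$.

For (i), take $\chi_r=p_r(x,a)+p_r(x,b)$ and use (13).

For (ii) and (iii), take $\chi_r=\sum_{b'\ne\mu(x)}p_r(x,b')$. Zero row sums give
$$\ell_{r+1}(x,b)-\ell_r(x,b)=\lambda\bar g_r(x,b)+\lambda\sum_{b'\ne\mu(x)}\bar g_r(x,b').$$
In (ii), the good actions have total probability at most $Ce^{-L}$ times that of the bad actions. For large $L$, (13) therefore gives the required negative drift. In (iii), the roles of good and bad actions are exchanged.

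The constants $D_0,L,c_1,C_1,\kappa$ obtained in this step do not depend on $D_1,\dots,D_n$.

**Step 4: choosing the thresholds.** Let $t(x)$ be the round at which $x$ is marked. Let $S_x$ be the first $r\ge t(x)$ with $z_r^+(x)\ge z_r^-(x)-L$. Both are stopping times.

Apply Lemma B.5 to every process (ii) between $t(x)\wedge T$ and $S_x\wedge T$. Apply it also to every process (i) between $S_x\wedge T$ and $T$. There are at most $nA^2$ applications. Put $t_*=\kappa^{-1}\log(4nA^2)$, and let $E_2$ be the event that $\Xi\le t_*$ in all of them. Then $\mathbb Q(E_2)\ge3/4$.

Now define, in the order $j=n,n-1,\dots,1$,
$$\Gamma_j=t_*+2C_1B_j,\qquad D_j=D_0+\Gamma_j.$$
This is not circular, because $B_j$ involves only thresholds with larger indices. We have $\mathbb Q(E_1\cap E_2)\ge1/2$. On $E_1\cap E_2$, each of these processes at $x^{(j)}$ rises by at most $\Gamma_j$ from the start of its interval.

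**Step 5: the case $T<\infty$.** Suppose $E_1\cap E_2$ holds and $T<\infty$. There are a point $x=x^{(j)}$ with $t_j\le T$ and an action $b\ne\mu(x)$ with $\ell_T(x,b)>-D_0$. We claim that some good action $a$ satisfies
$$\ell_T(x,a)\ge-D_0-L-\Gamma_1.\tag{14}$$

If $b$ is good, take $a=b$. Suppose $b$ is bad. If $S_x\ge T$, process (ii) gives $\ell_T(x,b)\le-D_j+\Gamma_j=-D_0$, a contradiction. So $S_x<T$. Let $a$ attain $z^+_{S_x}(x)$. Process (i) for this pair starts at a value of at most $L$, so $z_T(x,b)-z_T(x,a)\le L+\Gamma_j$. This proves (14).

Next, every point $x'$ has $\ell_T(x')\le M+2c_0$. For unmarked points this follows from cleanliness. For points marked at $T$ it follows from the marking rule. For points marked earlier it follows from $\ell_{T-1}(x')\le-D_0$.

Together with (14), this shows that the switch to $a$ at $x$ is $M'$-visible at round $T$, where
$$M'=M+2c_0+D_0+L+\Gamma_1.$$

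**Step 6: the case $T=\infty$.** For each integer $k$, apply Lemma B.5 to each of (i)–(iii), starting at $k\wedge T$. Stop at $T$ or when the side condition first fails. All of the resulting variables $\Xi$ are finite, almost surely under $\mathbb Q$.

We know that $\sum_r\iota_r<\infty$, and Lemma B.4 gives $\sum_r\chi_r=\infty$. So on $\{T=\infty\}$, each process tends to $-\infty$ provided its side condition holds for all large $r$.

Suppose some $x$ has a good action $a$. By (i), the side condition of (iii) holds for all large $r$. Then $\ell_r(x,a)\to\infty$. Since $x$ is eventually marked, this contradicts $T=\infty$.

Thus, up to a $\mathbb Q$-null set, $T=\infty$ forces $\mu$ to be stable. In that case the side condition of (ii) always holds. Hence $\ell_r(x)\to-\infty$ for all $x$, and $\pi_r\to\mu$.

**Conclusion.** If $\mu$ is stable, Step 5 excludes $T<\infty$ on $E_1\cap E_2$, and Step 6 gives convergence. If $\mu$ is not stable, Step 6 gives $T<\infty$, and Step 5 gives a visible improving switch on $E_1\cap E_2$. By (11), the lemma holds with $c=1/(2\bar Z)$. ∎

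### C.1. Proof of Theorem 6.4

Let $E$ be the event that $\pi_r$ converges to a stable policy. We claim that, for all $\mu$ and $M$, there is $c(\mu,M)>0$ such that $\mathbb P(E)\ge c(\mu,M)$ from every admissible state at which $\mu$ is $M$-visible.

We use induction on the length of the longest sequence of improving switches from $\mu$, which is finite by Lemma B.2. If the length is zero, $\mu$ is stable and Lemma C.1 gives the claim. Otherwise, apply Lemma C.1 and stop at the first round at which an improving switch is $M'$-visible. The strong Markov property and the induction hypothesis then give the claim.

At every round, a policy that is greedy for $z_r$ is $0$-visible. Therefore
$$\mathbb P_r(E)\ge\min_\mu c(\mu,0)>0\quad\text{for all }r.$$
By Lévy's zero–one law, $\mathbb P_r(E)\to\mathbf 1_E$ almost surely. Hence $\mathbb P(E)=1$.

Every stable policy is $M$-visible at round $0$ for some $M$. By Lemma C.1, it is the limit with positive probability. The optimality statements are Lemma B.2. ∎

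## D. Exact Rate

### D.1. Proof of Theorem 6.5

Fix a stable $\mu$, and work on the event $\{\pi_r\to\mu\}$. Asymptotic notation in this section is pathwise, and $b$ always ranges over actions other than $\mu(x)$.

**Step 1: reduction to $\mathcal X_\mu$.** Put $\nu_r^\circ=\sum_{x\in\mathcal X_\mu}\sum_bp_r(x,b)$. A trajectory can reach $x\notin\mathcal X_\mu$ only after departing from $\mu$, and its first departure occurs in $\mathcal X_\mu$. For such $x$, we therefore have $d_r(x)\le\nu_r^\circ$ and $p_r(x,b)=o(\nu_r^\circ)$. Thus $\nu_r\sim\nu_r^\circ$. By (2) and the continuity of $q$,
$$J(\mu)-J(\theta_r)\sim\sum_{x\in\mathcal X_\mu}\sum_bp_r(x,b)\,|\Delta^\mu(x,b)|.\tag{15}$$
Similarly, $\nabla J(\theta_r)(x,b)=p_r(x,b)(\Delta^\mu(x,b)+o(1))$. The rows of the gradient sum to zero, so $\|\nabla J(\theta_r)\|_2\asymp\nu_r$.

**Step 2: a recursion.** For $x\in\mathcal X_\mu$, define
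$$y_r(x,b)=\lambda|\Delta^\mu(x,b)|\sum_{j<r}p_j(x,b),\qquad\bar y_r(x)=\sum_by_r(x,b).$$
Put $V_r=\sum_{j<r}\nu_j$. All these quantities tend to infinity by Lemma B.4.

Apply Lemma B.3 with $U=\varnothing$ and $\delta_j=\max_x(1-\pi_j(\mu(x)\mid x))$, which tends to zero. It gives
$$\mathbb E_j\bar g_j(x,b)=p_j(x,b)\Delta^\mu(x,b)+O\big((\delta_j+\|u_j\|)\,p_j(x,b)\big).$$
By (4), Lemma B.1 and (F2),
$$\sum_{j\le r}\|u_j\|\le\|u_0\|/\beta+\sum_{j<r}\|\bar g_j\|=O(V_r).$$
Since $\delta_j\to0$ and $p_j(x,b)\to0$, the error terms above sum to $o(V_r)$. Applying (F2) again, and then using the constant row sums, we obtain
$$z_r(x,b)=-y_r(x,b)+o(V_r),\qquad z_r(x,\mu(x))=\bar y_r(x)+o(V_r).$$

For $x\in\mathcal X_\mu$, we have $d_r(x)\to d^\mu(x)>0$, so $p_r(x,b)=e^{\ell_r(x,b)+O(1)}$. Therefore
$$y_{r+1}(x,b)-y_r(x,b)=\exp\big(-y_r(x,b)-\bar y_r(x)+o(V_r)\big).\tag{16}$$

**Step 3: $V_r=O(\log r)$.** Let $W_r=\max_{x\in\mathcal X_\mu}\bar y_r(x)$. Step 1 gives $W_r\asymp V_r$. If $x$ attains $W_{r+1}$, then $\bar y_r(x)\ge W_r-C$, because the increments are bounded. By (16), for all large $r$,
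$$W_{r+1}-W_r\le\bar y_{r+1}(x)-\bar y_r(x)\le e^{-W_r/2}.$$
Thus $e^{W_r/2}$ has bounded increments, and $W_r=O(\log r)$. The error factor in (16) is consequently $r^{o(1)}$.

**Step 4: solving the recursion.** Fix $x\in\mathcal X_\mu$ and omit it from the notation. The increments of $y_r(b)$ tend to zero, so (16) gives
$$e^{y_{r+1}(b)}-e^{y_r(b)}=r^{o(1)}e^{-\bar y_r}.$$
Let $\Sigma_r=\sum_{j<r}e^{-\bar y_j}$, which is at least $1$ for $r\ge1$. Summing the last display gives $e^{y_r(b)}=r^{o(1)}\Sigma_r$ for each of the $A-1$ actions $b$. Hence $e^{\bar y_r}=r^{o(1)}\Sigma_r^{A-1}$. Since $\Sigma_{r+1}\le2\Sigma_r$,
$$\Sigma_{r+1}^A-\Sigma_r^A\asymp\Sigma_r^{A-1}e^{-\bar y_r}=r^{o(1)}.$$
It follows that $\Sigma_r=r^{1/A+o(1)}$, and so
$$y_r(x,b)\sim\frac{\log r}{A}.\tag{17}$$

Substituting (17) into (16) gives $p_r(x,b)=r^{-1+o(1)}$. With Step 1, this proves both last-iterate rates. Finally, summing (15) and using (17),
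$$\sum_{r<R}\big(J(\mu)-J(\theta_r)\big)\sim\frac1\lambda\sum_{x\in\mathcal X_\mu}\sum_by_R(x,b)\sim\frac{(A-1)|\mathcal X_\mu|}{A\lambda}\log R.\qquad∎$$
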